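\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\intr}{\operatorname{int}}

\begin{document}
\title{\huge Beyond Means and Variances: When the Binary Hellinger Distance Is a Tight Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among probability measures with given distinct means and given variances, a pair on two points has the smallest Hellinger distance. We determine how far this extends to other moment constraints. The expectations of a statistic in $\R^n$, $n\ge2$, are given, and the closed convex hull $K$ of its range is assumed to have interior points and to contain no line. For an $f$-divergence with $f''(1)>0$, two-point pairs are optimal for all distinct interior expectations on a bounded chord of $K$ if and only if three conditions hold: they are optimal for means and variances, the range contains the boundary of $K$, and $K$ is a paraboloid or a compact body whose planar projections are of elliptic type. These compact bodies form an infinite-dimensional family, but each is within an absolute constant of an ellipsoid, whatever the dimension. For the Hellinger distance we also give an exact criterion for each individual pair of such expectations.
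\end{abstract}

\section{Introduction}
The squared Hellinger distance, the relative entropy and the chi-squared divergence are standard examples of $f$-divergences~\cite{LV}. They can be bounded from below using only the means and variances of the two measures. Nishiyama~\cite{N20} proved that, for $m_P\ne m_Q$,
\begin{align}\label{eq:N}
H^2(P,Q)\ge 1-\Bigl(1+\frac{(m_P-m_Q)^2}{(\sigma_P+\sigma_Q)^2}\Bigr)^{-1/2},
\end{align}
with equality for the pair on a common two-point set that has these moments. Binary pairs are also optimal for the chi-squared divergence~\cite{CR} and the relative entropy~\cite{NS}. This property is called the \emph{lower bound condition} in~\cite{N20}, which asks for the divergences that have it. It holds for the $\alpha$-divergence exactly when $-1\le\alpha\le2$~\cite{N21}, and it holds for operator convex $f$~\cite{Sal}. These works vary the divergence and keep the constraints fixed. Matsumoto~\cite{Mat} solved the corresponding problem for ensembles with given average quantum states. For two-level systems, his theorem says that binary pairs minimize the Hellinger distance between measures on a three-dimensional ball with given interior means.

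In this note we vary the constraints. They are described by a closed convex set $K$ of possible expectations, which we assume to have dimension at least two and to contain no line. For every $f$ with $f''(1)>0$, we classify the constraints under which the lower bound condition holds (Theorem~\ref{th:class}). No smoothness of $K$ is assumed. If $K$ is unbounded, then it must be the set that arises from a mean vector and a total variance. If $K$ is bounded, then the answer is a condition on its affine curvature, and we obtain an infinite-dimensional family of tight bounds. For the Hellinger distance, these bounds improve on a suitable application of \eqref{eq:N} by at most an absolute factor (Theorem~\ref{th:round} and Proposition~\ref{prop:comp}). Theorem~\ref{th:point} decides whether the binary Hellinger distance is tight at an individual pair of interior expectations on a bounded chord.

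The plane curves that appear are classical. Ovals of positive affine curvature go back to B\"ohmer~\cite{Boh}, and curves supported by parabolas are studied by Leichtwei\ss~\cite{Lei}. For smooth plane curves, our Lemma~\ref{lem:bounded} is close in spirit to that theory. We prove it in full because smoothness has to be derived here.

\section{Lower bounds under general moment constraints}
\subsection{Preliminaries}
We fix the divergences, the constraints and two classes of convex sets. Standard facts on convexity can be found in~\cite{Sch}.

\begin{definition}
Let $f:(0,\infty)\to\R$ be convex with $f(1)=0$. For probability measures with densities $p,q$ with respect to $\mu$, put $D_f(P\|Q):=\int qf(p/q)\,\mathrm{d}\mu$, with the usual limiting conventions where $p$ or $q$ vanishes~\cite{LV}. The \emph{binary divergence} is
\begin{align*}
d_f(r\|s):=sf\Bigl(\frac rs\Bigr)+(1-s)f\Bigl(\frac{1-r}{1-s}\Bigr).
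\end{align*}
We call $f$ \emph{regular} if $f''(1)$ exists and is positive. For $f(t)=\frac12(\sqrt t-1)^2$ we write $H^2(P,Q)$ and $h^2(r,s)$.
\end{definition}
For regular $f$, the function $d_f$ is continuous on $(0,1)^2$ and positive off the diagonal. We use the joint convexity of $D_f$ and the data processing inequality~\cite{LV}.

\begin{definition}
A \emph{moment map} is a measurable map $T:\Omega\to\R^n$, $n\ge2$, such that the closed convex hull $K$ of $T(\Omega)$ has interior points and contains no line. The set of pairs $(P,Q)$ of probability measures on $\Omega$ with $\E_PT=x$ and $\E_QT=y$ is denoted by $\cP_T[x,y]$. The set of pairs carried by a common two-point set is denoted by $\cP_2$.
\end{definition}

\begin{definition}
A \emph{chord} is a segment $[u,v]$ with $u,v\in\partial K$ that meets $\intr K$. A pair $(x,y)$ is \emph{admissible} if, for some chord,
\begin{align}\label{eq:rs}
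x=ru+(1-r)v,\qquad y=su+(1-s)v,\qquad r,s\in(0,1),\quad r\ne s.
\end{align}
We say that $(T,f)$ satisfies the \emph{lower bound condition} if, for every admissible $(x,y)$, the infimum of $D_f$ over $\cP_T[x,y]$ is attained in $\cP_2$. Let $\cF$ be the set of regular $f$ that satisfy this condition with $T(t)=(t,t^2)$ on $\R$.
\end{definition}
The data $u,v,r,s$ are determined by $(x,y)$, up to exchanging the endpoints. If $K$ is bounded, then any two distinct interior points are admissible. For $T(t)=(t,t^2)$, admissibility means distinct means and positive variances. Hence $\cF$ contains the divergences listed in the Introduction.

\begin{definition}
A \emph{paraboloid} is an invertible affine image of $\{(z',z_n)\in\R^{n-1}\times\R: z_n\ge|z'|^2\}$. A compact convex set $K$ with support function $G(\xi):=\max_{z\in K}\xi\cdot z$ is \emph{elliptic} if, for all linearly independent $\xi,\eta$, the function $k(t):=G(\xi+t\eta)$ satisfies
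\begin{align}\label{eq:ell}
k\in C^2(\R),\qquad k''>0,\qquad (k'')^{-1/3}\ \text{is convex}.
\end{align}
\end{definition}
This condition has a geometric meaning. On a two-dimensional subspace with a Euclidean structure, write $G(\xi)=|\xi|G_0(\omega)$, where $\omega$ is the polar angle. Then $\rho:=G_0+G_0''$ is the radius of curvature of the corresponding planar projection of $K$, and
\begin{align}\label{eq:hess}
G''(\xi;\eta):=k''(0)=\frac{\rho(\omega)\det(\xi,\eta)^2}{|\xi|^3}=\frac{\det(\xi,\eta)^2}{c(\xi)^3},\qquad c(\xi):=|\xi|\rho(\omega)^{-1/3}.
\end{align}
Since $\det(\xi+t\eta,\eta)$ does not depend on $t$, the body $K$ is elliptic if and only if, on every such subspace, $G_0$ is $C^2$, $\rho>0$ and $c$ is convex. For smooth $\rho$, the last requirement reads
\begin{align}\label{eq:affcurv}
\rho^{-1/3}+(\rho^{-1/3})''\ge0,
\end{align}
which says that the affine curvature is nonnegative. Thus $K$ is elliptic when all its planar projections are of elliptic type in the classical sense.

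\subsection{Main results}
We begin with a single pair of expectations.

\begin{theorem}\label{th:point}
Let $T$ be a moment map, let $(x,y)$ be admissible, and put
\begin{align*}
\Theta:=\frac{r(1-s)}{s(1-r)},\qquad \gamma:=\frac{\Theta^{1/4}+\Theta^{-1/4}}2.
\end{align*}
The infimum of $H^2$ over $\cP_T[x,y]$ equals $h^2(r,s)$ if and only if there are affine functions $A,B$ on $\R^n$ with
\begin{gather}
A(u)=B(v)=1,\qquad A(v)=B(u)=0,\label{eq:interp}\\
A\ge0,\qquad B\ge0,\qquad (1-A-B)^2\le4\gamma^2AB\qquad\text{on }K.\label{eq:crit}
\end{gather}
Otherwise the infimum is smaller than $h^2(r,s)$ and is not attained in $\cP_2$.
\end{theorem}
\begin{proof}
The proof is given in Subsection~\ref{sub:proofs}.
\end{proof}

\begin{remark}
If $K$ has unique supporting hyperplanes at $u$ and $v$, then these determine $B$ and $A$. It suffices to test \eqref{eq:crit} on $T(\Omega)$, because it defines a closed convex set. The number $|\log\Theta|$ is the Hilbert distance between $x$ and $y$ in $K$, up to normalization. On a fixed chord, tightness depends only on this distance and persists as the distance grows.
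\end{remark}

The next theorem is our main result.

\begin{theorem}\label{th:class}
Let $T$ be a moment map and let $f$ be regular.
\begin{enumerate}[a)]
\item $(T,f)$ satisfies the lower bound condition if and only if
\begin{enumerate}[(i)]
\item $K$ is a paraboloid or is elliptic,
\item $\partial K\subseteq T(\Omega)$, and
\item $f\in\cF$.
\end{enumerate}
\item If (i) and (iii) hold, then for every admissible $(x,y)$,
\begin{align}\label{eq:tight}
\inf_{(P,Q)\in\cP_T[x,y]}D_f(P\|Q)=d_f(r\|s).
\end{align}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:line}
Let $T(t)=(t,g_2(t),\dots,g_n(t))$ be a moment map on $\R$. If $(T,f)$ satisfies the lower bound condition for some regular $f$, then $n=2$ and $g_2$ is a quadratic polynomial.
\end{corollary}
\begin{proof}
Both statements are proved in Subsection~\ref{sub:proofs}.
\end{proof}

\begin{remark}
The conditions on $T$ and on $f$ do not interact. No regular divergence admits a moment map that the Hellinger distance does not admit. No moment map admits a regular divergence that fails for means and variances. We do not study the class $\cF$ itself here.
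\end{remark}

Elliptic bodies need not be ellipsoids, but they cannot be far from one.

\begin{theorem}\label{th:round}
There is a constant $C$, independent of $n$, such that every elliptic $K\subset\R^n$ has an invertible linear image whose support function satisfies
\begin{align}\label{eq:round}
G-|\cdot|\ \text{ and }\ C|\cdot|-G\ \text{ are convex}.
\end{align}
For $n=2$, the smallest possible constant is $8$.
\end{theorem}
For a smooth body, \eqref{eq:round} means that all principal radii of curvature lie in $[1,C]$.

We use this position to compare \eqref{eq:tight} with \eqref{eq:N}. Let $\sigma(x)^2$ be the largest value of $\E|Z-x|^2$ over random vectors $Z\in K$ with mean $x$. Applying \eqref{eq:N} to the component of $T$ along $x-y$ gives the lower bound
\begin{align*}
l(x,y):=1-\Bigl(1+\frac{|x-y|^2}{(\sigma(x)+\sigma(y))^2}\Bigr)^{-1/2}.
\end{align*}

\begin{proposition}\label{prop:comp}
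If $K$ is elliptic and satisfies \eqref{eq:round}, then for every admissible $(x,y)$,
\begin{align*}
l(x,y)\le h^2(r,s)\le 2C\,l(x,y).
\end{align*}
\end{proposition}
\begin{proof}
Theorem~\ref{th:round} and Proposition~\ref{prop:comp} are proved in Subsection~\ref{sub:proofs}.
\end{proof}

\subsection{Examples}
\begin{enumerate}[a)]
\item \emph{Absolute moments.} Let $T(t)=(t,|t|^\beta)$ with $\beta>1$. Suppose that $P$ and $Q$ have means $m$ and $-m$, where $0<m<1$, and that both have absolute $\beta$th moment $1$. The binary pair lives on $\{\pm1\}$, and $h^2(r,s)=1-\sqrt{1-m^2}$. We claim that it is optimal if and only if
\begin{align}\label{eq:thr}
m^2\ge\beta(2-\beta).
\end{align}
Put $g:=|t|^\beta$. At the point $T(t)$, the functions $A,B$ equal $(g+\beta-1\pm\beta t)/(2\beta)$, and $\gamma^{-2}=1-m^2$. So \eqref{eq:crit} becomes
\begin{align*}
(1-m^2)(g-1)^2\le Y:=(g+\beta-1)^2-\beta^2t^2\qquad(t\in\R).
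\end{align*}
The weighted arithmetic-geometric mean inequality gives
\begin{align*}
Y-(g-1)^2&=\beta\bigl(2g+\beta-2-\beta t^2\bigr)\ge0&&(\beta\ge2),\\
Y-(\beta-1)^2(g-1)^2&=\beta\bigl((2-\beta)g^2+2(\beta-1)g-\beta t^2\bigr)\ge0&&(\beta<2).
\end{align*}
The second line is an equality at $t=0$, and \eqref{eq:thr} follows.

For instance, take $\beta=3/2$ and $m=1/2$. The binary value is about $0.134$. The measure with masses $0.096$, $0.488$, $0.416$ at $-25/16$, $0$, $25/16$ and its reflection have the required moments, and give about $0.112$.

For $\beta>2$ the lower bound condition fails on other chords. With $u=T(0)$ and $v=T(1)$, we have $AB\sim|t|^\beta$ and $1-A-B\sim\beta t/(\beta-1)$ as $t\to0$. So \eqref{eq:crit} fails for all $r,s$.

\item \emph{Trigonometric moments.} On the circle, let
\begin{align*}
T(\omega)=e^{i\omega}-\frac\delta4e^{-2i\omega}+\frac\delta8e^{4i\omega}\in\mathbb C\cong\R^2,\qquad -1<\delta<1.
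\end{align*}
Since $T'=ie^{i\omega}(1+\delta\cos3\omega)$, the range is a convex curve with $\rho=1+\delta\cos3\omega$. The left side of \eqref{eq:affcurv} equals $\rho^{-7/3}(1+5\delta\cos3\omega+4\delta^2)$. Hence, for each $f\in\cF$, the lower bound condition holds if and only if $|\delta|\le1/4$.

\item \emph{Three parabolas.} Join the midpoints of each two sides of an equilateral triangle by the parabolic arc tangent to the sides at these points. On the arc with axis direction $\omega_j$ we have $\rho=\rho_0\cos^{-3}(\omega-\omega_j)$ for $|\omega-\omega_j|\le\pi/3$. So $c$ is a maximum of three linear functions, and the enclosed body is elliptic. This body is extremal for $n=2$ in Theorem~\ref{th:round}.

\item \emph{Higher dimensions.} If $G$ is sufficiently close to $1$ in the $C^4$ norm on the unit sphere, then $\rho>0$ and \eqref{eq:affcurv} hold on every great circle. So the elliptic bodies form an infinite-dimensional family for every $n$.
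\end{enumerate}

\subsection{Proofs}\label{sub:proofs}
We need five lemmas. The first two concern divergences, and the other three are geometric. Throughout, $K$ is closed and convex, has interior points and contains no line.

\begin{lemma}\label{lem:basic}
Let $f$ be regular, let $(x,y)$ be admissible, and let $D^*$ be the infimum of $D_f$ over $\cP_T[x,y]$.
\begin{enumerate}[a)]
\item If $(p_i),(q_i)$ are finite probability vectors and $z_i\in\intr K$ satisfy $\sum p_iz_i=x$ and $\sum q_iz_i=y$, then $D^*\le\sum q_if(p_i/q_i)$.
\item $D^*\le d_f(r\|s)$.
\item The infimum is attained in $\cP_2$ if and only if $D^*=d_f(r\|s)$ and $u,v\in T(\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The interior of $K$ lies in the convex hull of $T(\Omega)$, so $z_i=\E_{R_i}T$ for some finitely supported $R_i$. Data processing, applied to $\sum p_iR_i$ and $\sum q_iR_i$, gives a). Taking two points of the open chord that tend to $u$ and $v$ gives b).

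Consider $(P,Q)\in\cP_2\cap\cP_T[x,y]$. Since $x\ne y$, the two values $u',v'$ of $T$ are distinct and lie on $[u,v]$. Label them so that $u'$ is nearer to $u$. If $(u',v')=(u,v)$, then $D_f(P\|Q)=d_f(r\|s)$. If $u'\ne u$, write $u'=\theta u+(1-\theta)v$ with $\max(r,s)\le\theta<1$. Split the mass at $v'$ between $u'$ and $v$ so that its mean is kept. Data processing and then joint convexity give
\begin{align*}
D_f(P\|Q)\ge d_f\Bigl(\frac r\theta\Big\|\frac s\theta\Bigr)\ge\frac1\theta d_f(r\|s)>d_f(r\|s).
\end{align*}
The case $v'\neq v$ is symmetric. Together with b), this proves c).
\end{proof}

The next lemma is a form of standard convex duality. Write $\pi(t,z):=(1,z,t,tz)\in\R^{2n+2}$.

\begin{lemma}\label{lem:dual}
Let $I$ be $(0,\infty)$ or $\R$, and let $F:I\to[0,\infty)$. Let $[u,v]$ be a chord, $s\in(0,1)$ and $t_u,t_v\in I$, and put $\pi_0:=s\pi(t_u,u)+(1-s)\pi(t_v,v)$. Suppose that
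\begin{align*}
\sum q_iF(t_i)\ge sF(t_u)+(1-s)F(t_v)
\end{align*}
for every finite representation $\pi_0=\sum q_i\pi(t_i,z_i)$ with $q_i>0$, $t_i\in I$ and $z_i\in\intr K$. Then there are affine functions $\phi,\psi$ such that $t\phi(z)+\psi(z)\le F(t)$ on $I\times K$, with equality at $(t_u,u)$ and $(t_v,v)$.
\end{lemma}
\begin{proof}
The set $\Gamma:=\{q(1,z):q>0,\ z\in\intr K\}$ is an open convex cone. The vectors with a representation of the stated kind form the cone $\Gamma\times\Gamma$ if $I=(0,\infty)$, and the cone $\Gamma\times\R^{n+1}$ if $I=\R$. One inclusion is clear. For the other, take $\delta>0$ small and write, respectively,
\begin{align*}
(a,b)&=(a',\delta a')+(\delta b',b'),&&a'=\frac{a-\delta b}{1-\delta^2},\quad b'=\frac{b-\delta a}{1-\delta^2},\\
(a,b)&=(a_+,a_+/\delta)+(a_-,-a_-/\delta),&&a_\pm=\frac{a\pm\delta b}2.
\end{align*}
In both cases the cone is open and contains $\pi_0$. On it, let $J$ be the infimum of $\sum q_iF(t_i)$ over all representations. The function $J$ is finite, convex and positively homogeneous. So there is a linear $\Lambda\le J$ with $\Lambda(\pi_0)=J(\pi_0)$.

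Define $\phi,\psi$ by $t\phi(z)+\psi(z)=\Lambda(\pi(t,z))$. This is at most $F(t)$ on $I\times\intr K$, hence on $I\times K$. By hypothesis $\Lambda(\pi_0)\ge sF(t_u)+(1-s)F(t_v)$, which forces the two equalities.
\end{proof}

Call a chord $[u,v]$ \emph{parabolic} if there are affine functions $A,B$ that satisfy \eqref{eq:interp} and
\begin{align}\label{eq:par}
\theta A+(1-\theta)B\ge\theta(1-\theta)\quad\text{on $K$, for all }\theta\in\R.
\end{align}
The choices $\theta=0,1$ show that $\{B=0\}$ and $\{A=0\}$ support $K$ at $u$ and $v$. Put $S:=A-B$, $V:=2A+2B-1$ and $\tau:=1-2\theta$. Then \eqref{eq:par} reads $V-2\tau S+\tau^2\ge0$. So a chord is parabolic if and only if there are affine functions $S,V$ with
\begin{align}\label{eq:SV}
V\ge S^2\ \text{ on }K,\qquad S(u)=1,\quad S(v)=-1,\quad V(u)=V(v)=1.
\end{align}

\begin{lemma}\label{lem:smooth}
If all chords of $K$ are parabolic, then $\partial K$ contains no segment, and each boundary point has a unique supporting hyperplane.
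\end{lemma}
\begin{proof}
The hypothesis passes to sections by planes that meet $\intr K$, and a failure of either conclusion is visible in such a section. So let $n=2$.

Suppose that $u=0$ is in the relative interior of a boundary segment on $\{z_2=0\}$, with $K\subseteq\{z_2\ge0\}$. Every ray from $u$ into the upper half-plane enters $\intr K$. Since $K$ contains no line, at least one such ray gives a chord $[u,v]$. For any such chord, $B$ vanishes on the segment. Then \eqref{eq:par}, with small $\theta$ of both signs, gives $A=1$ there. Hence $A=1-z_2/v_2$, and $A\ge0$ shows that $v_2=\max_Kz_2$. Therefore $K$ lies in a strip, all the rays give chords, and all these chords end on the line $z_2=\max_Kz_2$. So $K$ contains this line, a contradiction.

Suppose next that $K$ has a corner. In suitable affine coordinates, $K$ is locally the epigraph of a convex function $g$ with $g(0)=0$ and one-sided derivatives $-1$ and $1$ at $0$. Take $u=(-\delta,g(-\delta))$ and $v=(\delta,g(\delta))$, and let $\delta\downarrow0$. Then $A=L/L(u)$, where $L(z)=z_2-g(\delta)-\kappa(z_1-\delta)$ and $\kappa=1+o(1)$ is a subgradient of $g$ at $\delta$. Since $L(0)=o(\delta)$ and $L(u)=2\delta+o(\delta)$, we get $A(0)\to0$. Likewise $B(0)\to0$. This contradicts \eqref{eq:par} with $\theta=1/2$.
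\end{proof}

\begin{lemma}\label{lem:unbounded}
Let $K$ be unbounded. All its chords are parabolic if and only if it is a paraboloid.
\end{lemma}
\begin{proof}
Let $K=\{z_n\ge|z'|^2\}$. Translations and dilations of $z'$ extend to affine automorphisms of $K$. So we may assume that $u=(e,1)$ and $v=(-e,1)$ with $|e|=1$. Then $S=e\cdot z'$ and $V=z_n$ satisfy \eqref{eq:SV}.

Conversely, suppose that all chords are parabolic. Choose coordinates in which $K$ recedes in the positive $z_n$ direction. By Lemma~\ref{lem:smooth}, no supporting hyperplane is vertical, since it would contain a boundary ray. Thus $K$ is the epigraph of a function $g$ on an open convex set $O\subseteq\R^{n-1}$. By the same lemma, $g$ is strictly convex and differentiable. Put
\begin{align*}
b(w,w'):=g(w)-g(w')-\nabla g(w')\cdot(w-w').
\end{align*}
For the chord from $u=(w,g(w))$ to $v=(w',g(w'))$, the coefficients of $z_n$ in $A$ and $B$ are $1/b(w,w')$ and $1/b(w',w)$. The inequality $V\ge S^2$ forces $S=A-B$ to be constant along vertical rays. Hence $b$ is symmetric.

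It is known that symmetric Bregman divergences are quadratic (see, e.g.,~\cite{BNN}), and the argument is short. Normalize so that $0\in O$, $g(0)=0$ and $\nabla g(0)=0$. Symmetry means
\begin{align*}
2g(w)-2g(w')=(\nabla g(w)+\nabla g(w'))\cdot(w-w').
\end{align*}
Taking $w'=0$ gives $2g(w)=\nabla g(w)\cdot w$. Substituting this back gives $\nabla g(w)\cdot w'=\nabla g(w')\cdot w$. Letting $w'$ run through a basis contained in $O$, we see that $\nabla g$ is linear. So $g$ is a positive definite quadratic form. Since $K$ is closed, $O$ is closed as well as open, and $O=\R^{n-1}$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $K$ be bounded. All its chords are parabolic if and only if it is elliptic.
\end{lemma}
\begin{proof}
Let $K$ be elliptic and let $[u,v]$ be a chord. Choose outer normals $\xi$ at $u$ and $\eta$ at $v$, scaled so that $\xi\cdot(u-v)=\eta\cdot(v-u)=1$. The functions $A(z):=\eta\cdot(v-z)$ and $B(z):=\xi\cdot(u-z)$ are nonnegative on $K$ and satisfy \eqref{eq:interp}. If $\xi,\eta$ are linearly dependent, then $A+B=1$, so $V=1\ge S^2$ on $K$. Otherwise put $k(\theta):=G((1-\theta)\xi+\theta\eta)$ and
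\begin{align*}
e(\theta):=\min_K\bigl(\theta A+(1-\theta)B\bigr)-\theta(1-\theta)=\theta k(1)+(1-\theta)k(0)-k(\theta)-\theta(1-\theta).
\end{align*}
We have $k'(0)=(\eta-\xi)\cdot u$ and $k'(1)=(\eta-\xi)\cdot v$. It follows that $e$ and $e'$ vanish at $0$ and $1$. By Rolle's theorem, $e''=2-k''$ has two zeros $\theta_1<\theta_2$ in $(0,1)$. Convexity of $(k'')^{-1/3}$ gives $e''\le0$ on $[\theta_1,\theta_2]$ and $e''\ge0$ elsewhere. On each of the two outer half-lines, $e$ is convex with a double zero, so $e\ge0$ there. Concavity then gives $e\ge0$ on $[\theta_1,\theta_2]$. This is \eqref{eq:par}.

Conversely, suppose that all chords are parabolic. Fix independent $\xi,\eta$ and let $k(t)=G(\xi+t\eta)$. By Lemma~\ref{lem:smooth}, the function $\ell_t(z):=k(t)-(\xi+t\eta)\cdot z$ has a unique zero $z_t$ in $K$, and the points $z_t$ are distinct. Thus $k$ is $C^1$ with $k'(t)=\eta\cdot z_t$, and
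\begin{align*}
b(t,t'):=k(t)-k(t')-k'(t')(t-t')=\ell_t(z_{t'})>0\qquad(t\ne t').
\end{align*}
For $t_0<t_1$ put $\Delta:=t_1-t_0$, $U:=b(t_1,t_0)$ and $W:=b(t_0,t_1)$, and define the affine functions
\begin{align*}
N(t):=(t-t_0)U+(t_1-t)W,\qquad L_{t_0,t_1}(t):=\frac{N(t)}{(\Delta U^2W^2)^{1/3}}.
\end{align*}

\emph{Step 1: $k'$ is locally Lipschitz.} For the chord $[z_{t_0},z_{t_1}]$, uniqueness of supporting hyperplanes gives $A=\ell_{t_1}/U$ and $B=\ell_{t_0}/W$. If $N(t)>0$, apply \eqref{eq:par} at $z_t$ with $\theta=(t-t_0)U/N(t)$. This gives
\begin{align*}
(t-t_0)k(t_1)+(t_1-t)k(t_0)-\Delta k(t)\ge\frac{(t-t_0)(t_1-t)UW}{N(t)}.
\end{align*}
The left side equals $(t_1-t)W-\Delta\, b(t,t_1)$. Hence
\begin{align}\label{eq:quad}
b(t,t_1)\le\frac{W^2}{\Delta N(t)}(t-t_1)^2.
\end{align}
Take $t_0=t_1-1$ and note that $N(t_1)=\Delta U>0$. By continuity, $b(t,t_1)=O((t-t_1)^2)$ near the diagonal, uniformly on compact sets. Since $b(t,t_1)+b(t_1,t)=(k'(t)-k'(t_1))(t-t_1)$, the derivative $k'$ is locally Lipschitz.

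Let $\mathcal D$ be the set, of full measure, on which $k''$ exists. On $\mathcal D$ put $\chi:=(k''/2)^{-1/3}\in(0,\infty]$. Letting $t\to t_1$ in \eqref{eq:quad}, for arbitrary $t_0<t_1$, we obtain
\begin{align}\label{eq:endpoint}
k''(t_1)\le\frac{2W^2}{\Delta^2U},\quad\text{that is,}\quad L_{t_0,t_1}(t_1)\le\chi(t_1)\qquad(t_1\in\mathcal D).
\end{align}

\emph{Step 2: $L_{t_0,t_1}\le\chi$ on $\mathcal D\setminus(t_0,t_1)$.} Fix $t_0$ and $t$. By Step 1, $L_{t_0,t_1}(t)$ is locally Lipschitz in $t_1\in(t_0,\infty)$. Let $\partial$ denote the derivative in $t_1$ at a point of $\mathcal D$. Then
\begin{align*}
\partial U=\frac{U+W}\Delta,\qquad \partial W=\Delta k''(t_1)=\frac{2W^2}{\Delta U}-\varepsilon,
\end{align*}
where $\varepsilon\ge0$ by \eqref{eq:endpoint}. Substitution gives
\begin{align*}
\partial N(t)=\frac{U+2W}{\Delta U}N(t)+(t-t_1)\varepsilon,\qquad
\partial\log(\Delta U^2W^2)^{1/3}=\frac{U+2W}{\Delta U}-\frac{2\varepsilon}{3W}.
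\end{align*}
Therefore
\begin{align*}
\partial L_{t_0,t_1}(t)=\frac{\varepsilon\,\bigl((t-t_1)+2(t-t_0)U/W\bigr)}{3(\Delta U^2W^2)^{1/3}}\ge0\qquad(t_0<t_1\le t).
\end{align*}
For $t\in\mathcal D$ with $t\ge t_1$, this and \eqref{eq:endpoint} give $L_{t_0,t_1}(t)\le L_{t_0,t}(t)\le\chi(t)$. Replacing $\eta$ by $-\eta$ gives the same bound for $t\le t_0$.

\emph{Step 3: $\chi$ is convex.} Let $t_-<t_0<t_+$ be points of $\mathcal D$ with $\chi(t_\pm)<\infty$, and let $\bar\chi$ be the affine function that agrees with $\chi$ at $t_\pm$. For $t_0<t_1<t_+$, Step 2 gives $L_{t_0,t_1}\le\bar\chi$ on $[t_-,t_+]$. So
\begin{align*}
\Bigl(\frac{\Delta^4}{UW}\Bigr)^{1/3}=L_{t_0,t_1}(t_0)\,L_{t_0,t_1}(t_1)\le\bar\chi(t_0)\bar\chi(t_1).
\end{align*}
As $t_1\downarrow t_0$, both $U/\Delta^2$ and $W/\Delta^2$ tend to $k''(t_0)/2$. Hence $\chi(t_0)\le\bar\chi(t_0)$.

Since $k'$ is strictly increasing and locally Lipschitz, $\chi$ is finite on a dense set. So $\chi$ is finite and convex on $\mathcal D$, and it extends to a convex function on $\R$. The extension is positive because $k''$ is locally bounded. Finally, $k'$ is an indefinite integral of the continuous function $2\chi^{-3}$. This proves \eqref{eq:ell}.
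\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:point}]
Put $\lambda_1:=\sqrt{r/s}$ and $\lambda_2:=\sqrt{(1-r)/(1-s)}$. Then $\lambda_1\ne\lambda_2$ and $4\gamma^2=(\lambda_1+\lambda_2)^2/(\lambda_1\lambda_2)$. Consider the polynomial identity
\begin{align}\label{eq:poly}
\phi\tau^2-2\tau+\psi=A\frac{(\tau-\lambda_1)^2}{\lambda_1}+B\frac{(\tau-\lambda_2)^2}{\lambda_2}+(1-A-B)\frac{2(\tau-\lambda_1)(\tau-\lambda_2)}{\lambda_1+\lambda_2}.
\end{align}
The three fractions form a basis of the polynomials in $\tau$ of degree at most two, and each has linear coefficient $-2$. So \eqref{eq:poly} defines an affine bijection between $(\phi,\psi)\in\R^2$ and $(A,B)\in\R^2$. The right side is a quadratic form in $(\tau-\lambda_1,\tau-\lambda_2)$. It is nonnegative for all real $\tau$ if and only if the form is positive semidefinite, that is, if and only if $(A,B)$ satisfies the inequalities in \eqref{eq:crit}.

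Suppose that affine $A,B$ satisfy \eqref{eq:interp} and \eqref{eq:crit}. The corresponding $\phi,\psi$ are affine, and they satisfy $\phi,\psi>0$ and $\phi\psi\ge1$ on $K$. Their values are $(1/\lambda_1,\lambda_1)$ at $u$ and $(1/\lambda_2,\lambda_2)$ at $v$. For $(P,Q)\in\cP_T[x,y]$ we get
\begin{align*}
2\int\sqrt{pq}\,\mathrm d\mu\le\int\bigl(p\,\phi(T)+q\,\psi(T)\bigr)\mathrm d\mu=\phi(x)+\psi(y)=2\sqrt{rs}+2\sqrt{(1-r)(1-s)}.
\end{align*}
Thus $H^2(P,Q)\ge h^2(r,s)$, and Lemma~\ref{lem:basic}\,b) shows that this bound is the infimum.

Conversely, suppose that the infimum is $h^2(r,s)$. Lemma~\ref{lem:basic}\,a), with $p_i=q_it_i$, verifies the hypothesis of Lemma~\ref{lem:dual} for $I=(0,\infty)$, $F(t)=\frac12(\sqrt t-1)^2$, $t_u=\lambda_1^2$ and $t_v=\lambda_2^2$. Let $\phi_0,\psi_0$ be the resulting functions, and put $\phi:=1-2\phi_0$ and $\psi:=1-2\psi_0$. On $K$, the left side of \eqref{eq:poly} is nonnegative for $\tau>0$, hence for all real $\tau$. At $u$ it vanishes for $\tau=\lambda_1$, so it equals $(\tau-\lambda_1)^2/\lambda_1$. Similarly, at $v$ it equals $(\tau-\lambda_2)^2/\lambda_2$. The corresponding $A,B$ therefore satisfy \eqref{eq:interp} and \eqref{eq:crit}. The last assertion of the theorem follows from Lemma~\ref{lem:basic}.
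\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
\emph{Sufficiency.} Assume (i) and (iii), and let $(x,y)$ be admissible. Lemmas~\ref{lem:unbounded} and~\ref{lem:bounded} give $S,V$ as in \eqref{eq:SV}. Pass $(P,Q)\in\cP_T[x,y]$ through the channel with output
\begin{align*}
X:=S(T)\pm\sqrt{V(T)-S(T)^2},
\end{align*}
where the sign is chosen by a fair coin. The two laws of $X$ have means $2r-1$ and $2s-1$, and both have second moment $1$. These are the moments of the pair on $\{1,-1\}$ with weights $r,s$ at $1$. Data processing and $f\in\cF$ give $D_f(P\|Q)\ge d_f(r\|s)$. By Lemma~\ref{lem:basic}, this proves b), and also the ``if'' part of a).

\emph{Necessity of (i) and (ii).} Assume the lower bound condition. By Lemma~\ref{lem:basic}, the endpoints of all chords lie in $T(\Omega)$, and
\begin{align}\label{eq:finite}
\sum q_if(p_i/q_i)\ge d_f(r\|s)
\end{align}
whenever $(p_i),(q_i)$ are finite probability vectors, $z_i\in\intr K$, and $(\sum p_iz_i,\sum q_iz_i)$ is admissible with weights $r,s$.

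Fix a chord $[u,v]$. We apply Lemma~\ref{lem:dual} with $I=\R$, $F(t)=t^2$, $s=1/2$, $t_u=1$ and $t_v=-1$. Given a representation of $\pi_0$, put $p_i:=q_i(1+\varepsilon t_i)$. For small $\varepsilon>0$ this is a probability vector, and the corresponding weight is $r=(1+\varepsilon)/2$. So \eqref{eq:finite} gives
\begin{align*}
\sum q_if(1+\varepsilon t_i)\ge\tfrac12f(1+\varepsilon)+\tfrac12f(1-\varepsilon).
\end{align*}
Expand to second order in $\varepsilon$. Since $\sum q_it_i=0$ and $f''(1)>0$, we get $\sum q_it_i^2\ge1$, which is the hypothesis of the lemma. Thus $t\phi+\psi\le t^2$ on $\R\times K$, with equality at $(1,u)$ and $(-1,v)$. Then $S:=\phi/2$ and $V:=-\psi$ satisfy \eqref{eq:SV}.

So all chords are parabolic, and Lemmas~\ref{lem:unbounded} and~\ref{lem:bounded} give (i). By Lemma~\ref{lem:smooth}, any two boundary points span a chord, which gives (ii).

\emph{Necessity of (iii).} Let $K'$ be a planar section of $K$ through an interior point. It inherits \eqref{eq:finite}, which is all that we used to prove (i). So $K'$ is a paraboloid or is elliptic. In either case its boundary is a $C^2$ curve of positive curvature. In suitable affine coordinates, $K'$ agrees near the origin with the epigraph of a function $t^2+o(t^2)$. Put
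\begin{align*}
K_\varepsilon:=\{(t,w):(\varepsilon t,\varepsilon^2w)\in K'\}.
\end{align*}
Each $K_\varepsilon$ satisfies \eqref{eq:finite}. As $\varepsilon\downarrow0$, a fixed point with $w>t^2$ is eventually interior to $K_\varepsilon$, and a fixed point with $w<t^2$ is eventually outside it.

Let $P,Q$ be measures on $\R$ with distinct means, positive finite variances and $D_f(P\|Q)<\infty$. We must show that $D_f(P\|Q)\ge d_f(r\|s)$, where $r,s$ belong to the binary pair with the same moments. Richter's theorem~\cite[Theorem~1.24]{Schm} states that the integrals of finitely many integrable functions are reproduced by a finitely supported positive measure. Apply it to $pt^j$ and $qt^j$, $j=0,1,2$, and to $qf(p/q)$. We may then assume that $P,Q$ are carried by finitely many points $t_i$.

Fix $\delta>0$ and use \eqref{eq:finite} in $K_\varepsilon$ with $z_i:=(t_i,t_i^2+\delta)$. The two barycenters lie on a fixed nonvertical line. Its intersection with $K_\varepsilon$ converges to its intersection with $\{w\ge t^2\}$. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$, the continuity of $d_f$ gives the required inequality. Hence $f\in\cF$.
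\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:line}]
The set $K$ is unbounded. By Theorem~\ref{th:class}, it is a paraboloid and $\partial K\subseteq T(\R)$. So the first coordinate is injective on $\partial K$. In the parametrization of $\partial K$ by $z'\in\R^{n-1}$, this coordinate has the form $a_2|z'|^2+a_1\cdot z'+a_0$. Injectivity forces $n=2$, $a_2=0$ and $a_1\ne0$. Hence $\partial K$ is the graph of a quadratic polynomial on $\R$, and this graph is contained in that of $g_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:round}]
Choosing a linear image of $K$ amounts to choosing the Euclidean norm in \eqref{eq:round}.

Fix a two-dimensional subspace $E$ and let $c$ be as in \eqref{eq:hess}. The set $M:=\{\xi\in E:c(\xi)\le1\}$ is a convex body with radial function $\rho^{1/3}$. Its centroid is the origin, because integration by parts gives
\begin{align*}
\int_M\xi\,\mathrm d\xi=\frac13\int_0^{2\pi}(G_0+G_0'')\,(\cos\omega,\sin\omega)\,\mathrm d\omega=0.
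\end{align*}
By \eqref{eq:hess}, a change of the Euclidean structure on $E$ multiplies $c$ by a constant, so it only dilates $M$. A planar convex body whose uniform distribution has mean zero and identity covariance lies between the centered discs of radii $\sqrt2$ and $\sqrt8$~\cite[Theorem~4.1]{KLS}. So $E$ has a Euclidean norm $|\cdot|_E$ for which $\max\rho\le2^3\min\rho$. After scaling this norm,
\begin{align}\label{eq:eight}
1\le\rho\le8.
\end{align}
For $n=2$ this is \eqref{eq:round} with $C=8$. In Example c), $M$ is a triangle. In any Euclidean structure, the circumradius of a triangle is at least twice its inradius, and so is the radius of any disc that contains it. Indeed, shrinking such a disc about the centroid with ratio $-1/2$ gives a disc that meets all three sides, and such a disc is no smaller than the inscribed one. Hence $\max\rho\ge8\min\rho$, and $8$ cannot be improved.

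For general $n$, write $\asymp$ for equality up to absolute factors. The width $\|\eta\|:=G(\eta)+G(-\eta)$ is a norm on $\R^n$. For a unit vector of $E$ with polar angle $\omega_0$, it equals $\int_0^\pi\rho(\omega_0+\omega)\sin\omega\,\mathrm d\omega$. So $2|\eta|_E\le\|\eta\|\le16|\eta|_E$ on $E$. Since $E$ is arbitrary, \eqref{eq:hess} and \eqref{eq:eight} give
\begin{align}\label{eq:comp}
G''(\xi;\eta)\asymp\frac{\min_t\|\eta-t\xi\|^2}{\|\xi\|}\qquad(\xi\ne0,\ \eta\in\R^n).
\end{align}

By Alexandrov's theorem, the convex function $G$ has a second-order Taylor expansion at almost every point. By homogeneity, we can choose such a point $\xi_0$ with $\|\xi_0\|=1$. Then $\eta\mapsto G''(\xi_0;\eta)$ is a quadratic form. Choose a linear functional $\lambda$ with $\lambda(\xi_0)=1$ and $|\lambda(\eta)|\le\|\eta\|$ for all $\eta$. For every $t$ we have $|t|\le|\lambda(\eta)|+\|\eta-t\xi_0\|$, and so $\|\eta\|\le|\lambda(\eta)|+2\|\eta-t\xi_0\|$. With \eqref{eq:comp}, this shows that
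\begin{align*}
|\eta|^2:=\lambda(\eta)^2+G''(\xi_0;\eta)\asymp\|\eta\|^2.
\end{align*}
Thus $|\cdot|$ is a Euclidean norm, and \eqref{eq:comp} remains true with $|\cdot|$ in place of $\|\cdot\|$. Its right side is then the second derivative of $|\cdot|$ at $\xi$ in the direction $\eta$. After scaling $|\cdot|$ by an absolute factor, the two functions in \eqref{eq:round} are convex on every line that misses the origin, for an absolute constant $C$. By continuity they are convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Along the chord, the measure on $\{u,v\}$ with mean $x$ has variance $\sigma_0(x)^2:=|x-u|\,|x-v|$. Binary pairs give equality in \eqref{eq:N}, so $h^2(r,s)$ equals $l(x,y)$ with $\sigma_0$ in place of $\sigma$. The function $\tau\mapsto1-(1+\tau)^{-1/2}$ is increasing and concave, and it vanishes at $0$. It therefore suffices to show that
\begin{align*}
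\sigma_0(x)^2\le\sigma(x)^2\le2C\sigma_0(x)^2
\end{align*}
for every point $x$ of the open chord. The first inequality holds by definition.

Let $z$ be a boundary point nearest to $x$, and put $\delta:=|z-x|$. Then $\nu:=(z-x)/\delta$ is the outer unit normal at $z$, and $\nabla G(\nu)=z$. The tangent inequalities at $\nu$ for the two convex functions in \eqref{eq:round} read
\begin{align*}
(z-\nu)\cdot\xi+|\xi|\le G(\xi)\le(z-C\nu)\cdot\xi+C|\xi|.
\end{align*}
So $K$ contains the unit ball centered at $z-\nu$, and lies in the ball of radius $C$ centered at $z-C\nu$. The outer ball gives $\sigma(x)^2\le C^2-(C-\delta)^2\le2C\delta$. If $\delta\le1$, the intersecting chords theorem in the inner ball gives $\sigma_0(x)^2\ge1-(1-\delta)^2\ge\delta$. If $\delta>1$, then $\sigma_0(x)^2\ge\delta^2\ge\delta$. This proves the second inequality.
\end{proof}

\section{Open problems}
The proof of necessity in Theorem~\ref{th:class} uses $f''(1)>0$ to pass to the chi-squared divergence.
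\begin{problem}
Is there a moment map that satisfies the lower bound condition with a convex, non-affine $f$ that is not regular?
\end{problem}
Theorem~\ref{th:round} gives the best constant only in the plane.
\begin{problem}
What is the smallest $C$ in \eqref{eq:round} that works in all dimensions?
\end{problem}

\end{document}
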